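# A short convergence proof for the input density-free estimate of the nonlinearity in Wiener systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Greblicki's kernel estimate converges in probability to a smoothed version of the nonlinear characteristic of a Wiener system wherever the input density is continuous and positive. A short elementary proof is given under the original assumptions: stable linear dynamics, a Lipschitz characteristic, an i.i.d. input and an independent zero-mean white disturbance, both of finite variance. The conditions on the kernel and the bandwidth are also unchanged. If the disturbance is stationary but not white, the same limit is obtained if and only if its sample mean tends to zero in probability.**

***Index Terms*—Finite-memory approximation, kernel estimate, nonparametric identification, nonparametric regression, Wiener system.**

## I. INTRODUCTION

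In a Wiener system, the signal entering the nonlinearity is not measured and depends on the whole past of the input. Early nonparametric algorithms dealt with this by assuming a Gaussian input and recovering the inverse of the characteristic, see [2], [3]. Greblicki [1] proposed a kernel estimate of the characteristic itself and proved its convergence, up to a scale factor and an asymptotic bias, for an input density of any shape. Related algorithms for non-Gaussian inputs are examined in [4], [5].

The proof in [1] rests on a multivariate lemma on kernel integrals and on a long variance calculation. Covariances of the weighted outputs are split into near and distant lags, and the distant ones are bounded with the help of the state equation.

Our proof of the same theorem avoids both. We replace the inputs seen by the kernel with the point of estimation, and we delete the inputs in the remote past. The resulting summands have finite memory, so their variance is bounded by counting. The cost of the replacement is bounded by a single Lipschitz inequality for first moments.

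Approximation by finite-memory sequences is a classical device, see [6, Sec. 21]. Approximations of this type are applied to kernel estimates in [7], [8], [9], and a truncated signal appears in [1] itself, inside the bound for each distant covariance. In [8], [9], the approximation affects the kernel factor, and its accuracy has to be matched to the bandwidth. Here the kernel factor is left untouched and no such matching is needed.

## II. THE PROBLEM

The system is described by

$$
V_n=\sum_{j=1}^{\infty}k_jU_{n-j},\qquad Y_n=m(V_n)+Z_n .
$$

In [1], $k_j=c^TA^{j-1}b$ with a stable matrix $A$. Except in Section III-C, we need only $\sum_j|k_j|<\infty$. The characteristic satisfies

$$
|m(x)-m(y)|\le\alpha|x-y| \tag{1}
$$

for all $x,y$ and some $\alpha$.

The inputs $U_n$ are independent, have a common density $f$, and $EU_0^2<\infty$. The disturbance $\{Z_n\}$ is stationary and independent of the input process, with zero mean and finite variance $\sigma_Z^2$. Except in Section III-B, it is white, i.e., $EZ_iZ_j=0$ for $i\ne j$. This is how the disturbance is treated in [1, eq. (10)]. Section III-B determines exactly how far whiteness can be relaxed.

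For a fixed integer $p\ge1$, we denote

$$
\lambda_p=\sum_{j=1}^{p}k_j,\qquad \zeta=\sum_{j>p}k_jU_{-j},\qquad m_p(v)=Em(v+\zeta).
$$

Moreover, $\varepsilon_q=\sum_{j>q}|k_j|$ and $\|X\|=(EX^2)^{1/2}$.

## III. THE ESTIMATE

### A. Convergence

The kernel $K$ is a Lebesgue integrable Borel function, of any sign, such that

$$
\int K(t)\,dt=1,\qquad \sup_t|K(t)|<\infty,\qquad \lim_{|t|\to\infty}tK(t)=0. \tag{2}
$$

The positive bandwidth $h=h_n$ satisfies

$$
h\to0,\qquad nh^p\to\infty \quad\text{as } n\to\infty. \tag{3}
$$

Suppressing the dependence on $n$ and $u$, we write

$$
K_i=\frac1hK\!\left(\frac{u-U_i}{h}\right),\qquad W_i=K_{i-1}\cdots K_{i-p}.
$$

The estimate of [1] is $\hat m_p(u)=\hat\xi_n/\hat\eta_n$, taken to be zero if $\hat\eta_n=0$, where

$$
\hat\xi_n=\frac1n\sum_{i=1}^nW_iY_i,\qquad \hat\eta_n=\frac1n\sum_{i=1}^nW_i .
$$

The following is Theorem 1 of [1]. Its proof uses only the two elementary lemmas verified in the Appendix.

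*Theorem 1:* Under the assumptions of Section II, (2), and (3),

$$
\hat m_p(u)\to m_p(\lambda_pu)\quad\text{as } n\to\infty
$$

in probability at every point $u$ at which $f$ is continuous and $f(u)>0$.

*Proof:* By Lemma 1,

$$
EK_0\to f(u),\quad E|K_0|=O(1),\quad EK_0^2=O(1/h),\quad \gamma_n:=E|(U_0-u)K_0|\to0 .
$$

Take integers $q=q_n\ge p$ such that $q\to\infty$ and $q/(nh^p)\to0$, e.g., $q=p+\lceil\sqrt{nh^p}\,\rceil$. Put

$$
S_i=\lambda_pu+\sum_{j=p+1}^{q}k_jU_{i-j},
$$

which is independent of $W_i$. Then $\hat\xi_n=M_n+R_n+N_n$, where

$$
M_n=\frac1n\sum_{i=1}^nW_i\,m(S_i),\qquad
R_n=\frac1n\sum_{i=1}^nW_i\,[m(V_i)-m(S_i)],\qquad
N_n=\frac1n\sum_{i=1}^nW_iZ_i .
$$

By (1), $\|m(S_0)-m(\lambda_pu+\zeta)\|\le\alpha\varepsilon_q\|U_0\|\to0$. Hence $Em^2(S_0)$ is bounded and

$$
EM_n=(EK_0)^p\,Em(S_0)\to f^p(u)\,m_p(\lambda_pu).
$$

The $i$th term of $M_n$ depends only on $U_{i-1},\dots,U_{i-q}$. Thus, by Lemma 2,

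$$
\operatorname{var}M_n\le\frac{2q}{n}(EK_0^2)^p\,Em^2(S_0)=O\!\left(\frac{q}{nh^p}\right)\to0 .
$$

Since $V_0-S_0=\sum_{j=1}^pk_j(U_{-j}-u)+\sum_{j>q}k_jU_{-j}$, (1) and the independence of the inputs give

$$
E|R_n|\le\alpha\gamma_n(E|K_0|)^{p-1}\sum_{j=1}^p|k_j|+\alpha\varepsilon_q(E|K_0|)^pE|U_0|\to0 .
$$

The terms of $N_n$ are orthogonal, so $EN_n^2=\sigma_Z^2(EK_0^2)^p/n\to0$.

Therefore $\hat\xi_n\to f^p(u)m_p(\lambda_pu)$ in probability. The special case $m\equiv1$, $Z_i\equiv0$ reads $\hat\eta_n\to f^p(u)>0$ in probability, and the theorem follows by division. ■

The next two subsections are supplements and play no part in the above proof.

### B. Correlated disturbance

Let $\bar Z_n=n^{-1}\sum_{i=1}^nZ_i$.

*Theorem 2:* Let all assumptions of Theorem 1 hold except whiteness of the disturbance. Then

$$
\hat m_p(u)-\bar Z_n\to m_p(\lambda_pu)\quad\text{as } n\to\infty
$$

in probability at every point $u$ at which $f$ is continuous and $f(u)>0$. In particular, the conclusion of Theorem 1 holds at such a point if and only if $\bar Z_n\to0$ in probability.

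*Proof:* The limits of $M_n$, $R_n$, and $\hat\eta_n$ do not involve the disturbance. With $w=EW_0$,

$$
N_n-w\bar Z_n=\frac1n\sum_{i=1}^n(W_i-w)Z_i .
$$

These terms have zero mean. They are uncorrelated for $|i-j|\ge p$, because $W_i$, $W_j$, and $(Z_i,Z_j)$ are then independent. By Lemma 2,

$$
E(N_n-w\bar Z_n)^2\le \frac{2p}{n}\sigma_Z^2(EK_0^2)^p\to0 .
$$

Since $\|\bar Z_n\|\le\sigma_Z$ and $\hat\eta_n-w\to0$ in probability, we obtain $\hat\xi_n-\hat\eta_n\bar Z_n\to f^p(u)m_p(\lambda_pu)$ in probability. Division by $\hat\eta_n$ completes the proof. ■

The condition on $\bar Z_n$ is met whenever $EZ_0Z_n\to0$. It fails if $Z_n=Z_0$ for all $n$ and $\sigma_Z>0$, so stationarity alone is not enough.

### C. Convergence rate

For smooth $m$ and $f$ and suitable kernels, the rate $O(n^{-2/(p+4)})$ is derived in [1, Sec. III-C] from a Taylor expansion of the bias and the variance bound of [1, Lemma 3]. That bound can also be recovered from our two lemmas. We telescope over the length of the memory, a standard step for functions of independent variables, cf. [10].

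*Theorem 3:* Let the assumptions of Section II, (2), and (3) hold. Let $\sum_j\sqrt j\,|k_j|<\infty$, which is true for stable $A$. Then $\operatorname{var}\hat\xi_n$ and $\operatorname{var}\hat\eta_n$ are $O(1/(nh^p))$ at every continuity point $u$ of $f$.

*Proof:* In mean square, $m(V_i)=m(0)+\sum_{r\ge1}\Delta_{i,r}$, where

$$
\Delta_{i,r}=m\Big(\sum_{j=1}^{r}k_jU_{i-j}\Big)-m\Big(\sum_{j=1}^{r-1}k_jU_{i-j}\Big),
\qquad |\Delta_{i,r}|\le\alpha|k_r||U_{i-r}| .
$$

For fixed $n$, $W_i$ is bounded, so the series may be multiplied by it. The product $W_i\Delta_{i,r}$ is a function of $U_{i-1},\dots,U_{i-p-r}$. Minkowski's inequality and Lemma 2 yield

$$
\sqrt{\operatorname{var}\hat\xi_n}\le\|N_n\|+|m(0)|\sqrt{\frac{2p}{n}}\,\|W_0\|
+\alpha\sum_{r\ge1}|k_r|\sqrt{\frac{2(p+r)}{n}}\,\|W_0U_{-r}\| .
$$

By Lemma 1, $\|K_0\|=O(h^{-1/2})$. The same holds for $\|K_0U_0\|$, since $|K_0U_0|\le|u||K_0|+\sup_t|tK(t)|$. By independence, $\|W_0\|$ and $\sup_r\|W_0U_{-r}\|$ are thus $O(h^{-p/2})$. As $\|N_n\|=\sigma_Z\|W_0\|/\sqrt n$, the bound for $\hat\xi_n$ follows. For $\hat\eta_n$, take $m\equiv1$ and $Z_i\equiv0$. ■

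## IV. FINAL REMARKS

The proof of Theorem 1 is short because the remainder $R_n$ is estimated in the first moment. The quantity $E|W_0|$ stays bounded, while $EW_0^2$ is of order $h^{-p}$. The truncation error therefore has only to vanish, at no particular speed, and $q$ may grow slowly enough for the crudest variance bound to suffice. For the same reason, absolute summability of the impulse response is all that is required of the dynamics.

The estimate and its limit are those of [1]. The analysis given there of the difference between $m_p(\lambda_pu)$ and $m(\lambda_pu)$ is unaffected.

## V. APPENDIX

### A. Kernel moments

The second and third claims below are classical, see [11, Theorem 1A]. We deduce them from the first.

*Lemma 1:* Let $K$ satisfy (2) and let $f$ be continuous at $u$. Then, as $h\to0$,

$$
E|(U_0-u)K_0|\to0,\quad EK_0\to f(u),\quad E|K_0|\to f(u)\int|K(t)|\,dt,\quad EK_0^2=O(1/h).
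$$

*Proof:* The variable $|(U_0-u)K_0|$ equals $|tK(t)|$ at $t=(u-U_0)/h$. By (2), this function is bounded and vanishes at infinity. Since $U_0\ne u$ almost surely, bounded convergence gives the first claim.

Choose $\delta>0$ such that $f$ is bounded on $[u-\delta,u+\delta]$. The event $|U_0-u|>\delta$ contributes to $EK_0$ at most $\delta^{-1}E|(U_0-u)K_0|\to0$ in absolute value. Its complement contributes

$$
\int_{|ht|\le\delta}K(t)f(u-ht)\,dt,
$$

which tends to $f(u)$ by dominated convergence. The same argument applies to $|K|$. Finally, $EK_0^2\le h^{-1}\sup_t|K(t)|\,E|K_0|$. ■

### B. Variance of an average

*Lemma 2:* Let $q\ge1$ be an integer. Let $T_1,\dots,T_n$ have the same finite second moment, and let $T_i$ and $T_j$ be uncorrelated for $|i-j|\ge q$. Then

$$
\operatorname{var}\Big[\frac1n\sum_{i=1}^nT_i\Big]\le\frac{2q}{n}ET_1^2 .
$$

*Proof:* At most $2qn$ of the $n^2$ covariances are nonzero. By the Cauchy–Schwarz inequality, none exceeds $ET_1^2$. ■
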